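# THE SIZE OF APPROXIMATELY SUFFICIENT STATISTICS IN SEQUENTIALLY DESIGNED REGRESSION

Claude

*Autonomous unpublished manuscript*

**0. Summary.** When experiments are selected sequentially, a sufficient statistic has to describe the selections as well as the observations. We determine how many bits this takes in regression models.

The parameter $\theta$ lies in a ball of $\mathbb R^d$, with $d$ fixed. The law of an observation from experiment $e$ depends on $\langle\theta,e\rangle$, and the curvature of its log likelihood is bounded above and below, as in normal, logistic, probit and Poisson regression. Sufficiency after $n$ observations is required under every selection rule, up to a total variation error averaged over $\theta$. A design fixed in advance needs at most $\frac d2\log n+O(1)$ bits.

Suppose the available experiments are $e=\psi(z)$, where $z$ ranges over a cube and $\psi$ is real analytic with linearly independent components. Let $s$ be the dimension of the set of their directions, and put

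$$\lambda=(s+1)(d-s)\quad\text{if }2s<d,\qquad \lambda=\lfloor (d+1)^2/4\rfloor\quad\text{if }2s\ge d. \tag{1}$$

THEOREM. *For each fixed error in $(0,1)$, the least number of bits is $\frac\lambda2\log n+O(1)$, unless $d$ is even and $2s\ge d$. In that case it is $\frac\lambda2\log n+\log\log n+O(1)$.*

THEOREM. *In normal regression, suppose the statistic must be updated recursively, and its error must tend to zero wherever sampling is stopped up to time $n$. Then the least number of bits is $(\frac{\lambda+d}2+o(1))\log n$. Selection, stopping and terminal rules can all be based on one statistic of this size, with a vanishing average change in bounded risks.*

The leading term in the first theorem is also found for every compact subanalytic set of experiments. Examples include bandits, polynomial regression and a control process.

**1. Introduction.** Gray [9] showed that a sequential experiment can be conducted without loss from statistics $\{T_j\}$ having two properties. *Parameter sufficiency* (PARS) says that the law of the history given $T_j$ is free of $\theta$ under every selection rule. *Policy sufficiency* (POLS) is a controlled form of the transitivity of Bahadur [1]. The purpose of this theory is to reduce what must be remembered, but it does not say how far the reduction can go. In one of Gray's examples the number of uses of each experiment can be forgotten. In another, three parameters lead to a statistic with eight components. Counting real components ignores their precision, so we allow a small error and count values.

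For independent, identically distributed observations from a regular family, the answer is due to Hayashi and Tan [10], who build on Rissanen [12]. The rate is $\frac d2\log n$ bits. One might expect the same rate under selection, since $\theta$ still cannot be located more accurately than order $n^{-1/2}$. In our models this is correct when there are finitely many experiments. With a continuum of experiments it can fail by a factor of order $d$.

The reason is that a rule may settle on $k<d$ experiments. The likelihood is then concentrated near an affine subspace of codimension $k$, and both its position and its orientation must be recorded to accuracy $n^{-1/2}$. The number $\lambda$ is the largest dimension of such a family of affine subspaces. A general rule can cluster its experiments and use them at many different frequencies. We show that this costs at most a power of $\log n$ in the number of values, and for analytic designs we find the power.

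Memory bounds quadratic in $d$ are known for regression on data streams; see Clarkson and Woodruff [4], Dagan, Kur and Shamir [6], and Sharan, Sidford and Valiant [13]. They concern the accuracy of a computed solution in high dimension, and do not determine the cost of sufficiency for a given set of experiments. Wu, Wang and Deng [14] study working memory in the estimation of a mean, where there is no design to remember.

Several tools are borrowed. The measure of error is an averaged version of Le Cam's insufficiency [11]. Lemma 2.1 is a real analytic form of a classical dimension count for secant spaces (see [3]), and the uniform covering bound comes from tame geometry [8], [15]. Our update of the information matrix uses the online row sampling of Cohen, Musco and Pachocki [5]. Lemma 3.2 follows the idea, used by Braverman, Garg and Woodruff [2], of measuring information conditionally on earlier memory states.

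The lower bounds concern statistics that are sufficient under every rule. A statistician who restricts the design can manage with less, and Corollary 2 says how much less.

## 2. Selection with fixed stopping.

**2.1. *Problem.*** Let $\Theta\subset\mathbb R^d$ be a closed ball and $\pi$ the uniform density on it. The set $\mathcal E\subset\mathbb R^d$ of experiments is compact and subanalytic, and it spans $\mathbb R^d$. Finite sets, compact semialgebraic sets and real analytic images of closed cubes are subanalytic.

At time $j\le n$ a selection rule chooses $E_j\in\mathcal E$, using the past and possibly a random device. Then $X_j$ is observed, with density $f(x,\langle\theta,E_j\rangle)>0$. We assume that $\ln f(x,u)$ is twice continuously differentiable in $u$ and that

$$0<c_0\le-\partial_u^2\ln f(x,u)\le C_0 \tag{2}$$

for all $x$, on an interval containing every $\langle\theta,e\rangle$. The *normal case* is $X_j=\langle\theta,E_j\rangle+Z_j$, with independent standard normal $Z_j$.

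Write $H=(\mathbf X^n,\mathbf E^n)$ for the history, and put

$$V=\sum_{j\le n}E_jE_j^{\mathsf T},\qquad A=I+V .$$

Whatever the rule, the posterior density $p_H$ is proportional to $\pi e^{-F}$, where $F(\theta)=-\sum_j\ln f(X_j,\langle\theta,E_j\rangle)$. By (2),

$$c_0V\le\nabla^2F\le C_0V\quad\text{on }\Theta. \tag{3}$$

Probabilities without a subscript refer to the joint law in which $\theta$ has density $\pi$. Total variation distance, with values in $[0,1]$, is denoted by $\|\cdot\|$. The *error* of a statistic $T$ is

$$\operatorname{err}(T)=\inf_q \mathbb E\,\|p_H-q_T\|, \tag{4}$$

where $q$ assigns a distribution $q_t$ of $\theta$ to each value $t$. A direct measure of the failure of PARS is

$$\operatorname{ins}(T)=\inf_K\int\|P_\theta^{T,H}-P_\theta^T\otimes K\|\,\pi(\theta)\,d\theta, \tag{5}$$

where $K$ is a kernel from values of $T$ to histories.

These quantities differ by at most a factor of two. Indeed, let $\Delta$ be the distance from the law of $(\theta,T,H)$ to the set of laws that make $\theta$ and $H$ conditionally independent given $T$. Both (4) and (5) are at least $\Delta$. Taking $q$ or $K$ from an approximating law shows that both are at most $2\Delta$.

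Let $W_n(\varepsilon)$ be the least number of values of a statistic whose error is at most $\varepsilon$ under every selection rule.

Let $G_k$ be the set of $k$-dimensional subspaces spanned by $k$ points of $\mathcal E$. We identify a subspace $L$ with its orthogonal projection $P_L$, and measure distances between subspaces in operator norm. Define

$$g_k=\dim G_k,\qquad \lambda=\max_{1\le k\le d}(k+g_k),\qquad r=\#\{k:k+g_k=\lambda\}. \tag{6}$$

We call $\mathcal E$ *analytic* if it is the image of a closed cube under a map $\psi$ that is real analytic near the cube. In that case let $U(z)$ be the span of $\psi(z)$ and its first partial derivatives, and let $s+1=\max_z\dim U(z)$.

LEMMA 2.1. *Let $\mathcal E$ be analytic and $k\le d$. For $(z_1,\dots,z_k)$ in a dense open set, the vectors $\psi(z_i)$ span a $k$-dimensional space $L$, and*

$$\dim(U(z_i)+L)=\min(s+k,d)\qquad(i=1,\dots,k). \tag{7}$$

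*On this set the map $(z_1,\dots,z_k)\mapsto L$ has rank $g_k=k\min(s,d-k)$. Consequently $\lambda$ is given by* (1), *and every maximizing $k$ in* (6) *satisfies $k\ge d-s$. Moreover $r=2$ if $d$ is even and $2s\ge d$, and $r=1$ otherwise.*

PROOF. Fix $i$ and choose $z_i$ with $\dim U(z_i)=s+1$. Since $\mathcal E$ spans $\mathbb R^d$, each further point can be chosen to enlarge the span until it is $\mathbb R^d$. Thus (7) holds somewhere for this $i$. It is expressed by the nonvanishing of an analytic minor, so it holds on a dense open set. The same applies to independence of the $\psi(z_i)$. Intersect these sets.

The basis $\psi(z_1),\dots,\psi(z_k)$ identifies the tangent space $\operatorname{Hom}(L,\mathbb R^d/L)$ of the Grassmannian with $(\mathbb R^d/L)^k$. The image of the differential is $\bigoplus_i(U(z_i)+L)/L$. Its dimension is at most $k\min(s,d-k)$, with equality under (7). This largest rank is $\dim G_k$.

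Finally, $k+g_k$ equals $k(s+1)$ for $k\le d-s$ and $k(d+1-k)$ for $k\ge d-s$. The remaining assertions follow. ∎

**2.2. *Shape and number of the posterior distributions.*** Constants $c,C$ may depend on the model and on fixed tolerances, but not on $n$ or the rule. We write $\log$ for $\log_2$, and $\asymp$ for equality up to constant factors, using the semidefinite order for matrices. Put $|x|_A=(x^{\mathsf T}Ax)^{1/2}$.

For positive definite $A$ and $B$, let $\rho(A,B)$ be the least $t$ with $e^{-t}B\le A\le e^tB$. This metric is invariant under congruence, and on bounded $\rho$-balls about $I$ it is equivalent to the Euclidean metric. Hence, for $\eta\le1$, a $\rho$-ball of fixed radius contains at most $C\eta^{-d(d+1)/2}$ points that are $\eta$-separated.

Call a density $p$ *$K$-adapted to $(A,m)$* if

$$\int|\theta-m|_A^2\,p\le K,\qquad \int|\nabla\sqrt p\,|_{A^{-1}}^2\le K. \tag{8}$$

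Let $m_H$ be the minimizer of $F$ on $\Theta$ that has least norm.

LEMMA 2.2. *Under every rule, $\mathbb E|\theta-m_H|_A^2\le C$. For each $\kappa>0$ there are a constant $K$ and densities $p_H^*$, not depending on the rule, such that $p_H^*$ is $K$-adapted to $(A,m_H)$ and $\mathbb E\|p_H-p_H^*\|\le\kappa$.*

PROOF. The field $(\theta-m_H)e^{-F}$ has nonnegative flux out of $\Theta$. By the divergence theorem, $\int\langle\nabla F,\theta-m_H\rangle p_H\le d$. By (3) and the minimality of $m_H$, we have $\langle\nabla F(\theta),\theta-m_H\rangle\ge c_0|\theta-m_H|_V^2$. Since $\Theta$ is bounded, the first assertion follows.

Choose a smooth $\varphi\ge0$, supported in the interior of $\Theta$, such that $\varphi^2$ is a density within $\kappa/8$ of $\pi$. Let $\tilde p_H$ be the posterior for this prior. Then $\mathbb E\|p_H-\tilde p_H\|\le\kappa/4$.

Put $a=2\nabla\varphi/\varphi$ and $b=a-\nabla F=\nabla\ln\tilde p_H$ where $\varphi>0$. The integral $J=\int|b|^2_{A^{-1}}\tilde p_H$ is finite, and equals four times the second integral in (8). Integration by parts gives

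$$J=\int a^{\mathsf T}A^{-1}b\,\tilde p_H+\int\operatorname{tr}(A^{-1}\nabla^2F)\,\tilde p_H\le\tfrac12\int|a|^2\tilde p_H+\tfrac12J+C_0d .$$

Under the prior $\varphi^2$, the expectation of $\int|a|^2\tilde p_H$ is $4\int|\nabla\varphi|^2$. Also $\varphi^2\le C\pi$. Thus both integrals in (8), evaluated at $\tilde p_H$, have bounded expectation under that prior. For large $K$, therefore, $\tilde p_H$ fails to be $K$-adapted with probability at most $\kappa/4$ under $\pi$. On these histories let $p_H^*$ be the density of $N(m_H,A^{-1})$, and elsewhere let $p_H^*=\tilde p_H$. ∎

We next count information matrices. We shall use the following covering bound, valid with one constant for all invertible matrices $\Gamma$ and all $0<\delta\le1$:

$$\Gamma G_k\text{ is covered by }C\delta^{-g_k}\text{ balls of radius }\delta\text{ centered in }\Gamma G_k. \tag{9}$$

This is the entropy bound for tame sets [15]. We recall why it is uniform. The sets $\Gamma G_k$ are uniformly bounded, have dimension $g_k$, and form a family definable in the o-minimal structure $\mathbb R_{\mathrm{an}}$. Their intersections with affine subspaces therefore have a bounded number of connected components [8]. Translate a grid of mesh $c\delta$ so that $\Gamma G_k$ misses all faces of codimension greater than $g_k$. If a closed cell meets $\Gamma G_k$, take a face of least dimension that meets it. This face contains a whole component of the intersection of $\Gamma G_k$ with the affine hull of the face. Only $O(\delta^{-g_k})$ such hulls occur, and (9) follows.

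Let $\mathcal A(x)$ be the set of matrices $I+V$, where $V$ is a nonnegative combination of matrices $ee^{\mathsf T}$, $e\in\mathcal E$, and $\operatorname{tr}V\le x$.

LEMMA 2.3. *For $x\ge2$ there is a finite set $\mathcal N\subset\mathcal A(x)$ such that every member of $\mathcal A(x)$ is within $\rho$-distance $C$ of $\mathcal N$, and*

$$\sum_{B\in\mathcal N}(\det B)^{1/2}\le Cx^{\lambda/2}(\log x)^{r-1}. \tag{10}$$

PROOF. Let $a_1\ge\dots\ge a_d\ge1$ be the eigenvalues of $A\in\mathcal A(x)$. Its *type* is the sequence of integers $\ell_k$ with $4^{\ell_k}\le a_k<4^{\ell_k+1}$. Put $\ell_{d+1}=0$ and $b_k=\ell_k-\ell_{k+1}$.

Fix a type and set $A^{(k)}=A+4^{\ell_k}I$. Then $A^{(1)}\asymp4^{\ell_1}I$ and $A^{(d)}\asymp A$. We claim that, for $k<d$, if $A^{(k)}$ is confined to a $\rho$-ball of bounded radius, then $A^{(k+1)}$ is confined to $C2^{g_kb_k}$ such balls.

Let $B$ be the center of the given ball. Put $\delta=2^{-b_k}$ and $\tilde A=B^{-1/2}A^{(k+1)}B^{-1/2}$. Up to constant factors the ordered eigenvalues of $\tilde A$ are

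$$\frac{a_i+4^{\ell_{k+1}}}{a_i+4^{\ell_k}} .$$

These are of order $1$ for $i\le k$ and of order $\delta^2$ for $i>k$. Hence $\tilde A\asymp P_L+\delta^2I$, where $L$ is spanned by the first $k$ eigenvectors. If $\delta$ exceeds a fixed small constant, one ball suffices. Assume that it does not.

Since $B\ge c4^{\ell_k}I$, we have $\tilde A=B^{-1/2}VB^{-1/2}+O(\delta^2)$. By Carathéodory's theorem,

$$B^{-1/2}VB^{-1/2}=\sum_iv_iv_i^{\mathsf T}$$

with at most $d(d+1)/2$ terms, each $v_i$ being a multiple of a point of $B^{-1/2}\mathcal E$. From $v_iv_i^{\mathsf T}\le\tilde A$ we get $|v_i|\le C$ and $\operatorname{dist}(v_i,L)\le C\delta$. The quadratic form $\sum v_iv_i^{\mathsf T}$, restricted to $L$, has determinant at least $c$. By the Cauchy–Binet formula, some $k$ of the vectors $P_Lv_i$ span a parallelepiped of volume at least $c$. The corresponding $v_i$ then span a member of $B^{-1/2}G_k$ within $C\delta$ of $L$.

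By (9), $L$ is within $C\delta$ of one of $C\delta^{-g_k}$ subspaces $L'$, whose list depends only on $B$ and $\delta$. Since $\big||P_Ly|-|P_{L'}y|\big|\le C\delta|y|$, it follows that

$$A^{(k+1)}\asymp B^{1/2}(P_{L'}+\delta^2I)B^{1/2}.$$

This proves the claim.

Apply the claim for $k=1,\dots,d-1$, and choose one matrix of the given type from each resulting ball that contains one. We have $g_d=0$ and $(\det A)^{1/2}\asymp2^{\sum kb_k}$. Thus the type contributes at most

$$C\,2^{\sum_k(k+g_k)b_k} \tag{11}$$

to (10). Now $\sum b_k=\ell_1\le\frac12\log(1+x)$. For fixed $\ell_1$, the sums over those $b_k$ with $k+g_k<\lambda$ are geometric, and the other $b_k$ can be chosen in at most $(\ell_1+1)^{r-1}$ ways. The total is at most $C2^{\lambda\ell_1}(\ell_1+1)^{r-1}$. Summing over $\ell_1$ proves (10). ∎

For the lower bounds we need one consequence of (8). Let $p$ be $K$-adapted to $(A,m)$. For fixed $R$ and $\eta>0$,

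$$p\{|\theta-\mu|_B\le R\}\ge\eta\quad\Longrightarrow\quad B\le CA\ \text{ and }\ |m-\mu|_B\le C. \tag{12}$$

To see this, note that a one-dimensional density is bounded by half its total variation. By the Cauchy–Schwarz inequality and (8), the density of $\langle v,\theta\rangle$ under $p$ is therefore at most $\sqrt K/|v|_{A^{-1}}$. On the ellipsoid in (12), $\langle v,\theta\rangle$ ranges over an interval of length $2R|v|_{B^{-1}}$. Hence $|v|_{A^{-1}}\le C|v|_{B^{-1}}$ for all $v$, which gives $B\le CA$. By Markov's inequality the ellipsoid contains a point with $|\theta-m|_A^2\le2K/\eta$, and the second conclusion follows.

Define the event

$$D_R(B,\mu)=\{\rho(A,B)\le R,\ |\theta-\mu|_B\le R\}.$$

LEMMA 2.4. *For every $\kappa>0$ there are constants $J$ and $R$ with the following property. Given a rule and a finite-valued, possibly randomized, statistic $T$, one can attach at most $J$ pairs $(B,\mu)$ to each value of $T$ so that*

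$$P\{D_R(B,\mu)\text{ occurs for some pair attached to }T\}\ge1-\operatorname{err}(T)-4\kappa .$$

PROOF. Call $\int\min(p,q)=1-\|p-q\|$ the overlap of $p$ and $q$. Choose $q$ within $\kappa$ of the infimum in (4), and take $p_H^*$ from Lemma 2.2. With probability at least $1-\operatorname{err}(T)-3\kappa$, the overlap of $p_H^*$ and $q_T$ is at least $\kappa$.

Put $J=\lceil2/\kappa\rceil$ and fix $t$. Among the densities $p_h^*$ that overlap $q_t$ by at least $\kappa$, choose a maximal family $p_1,p_2,\dots$ with pairwise overlaps at most $J^{-2}$. Pointwise,

$$\sum_i\min(p_i,q_t)\le q_t+\sum_{i<j}\min(p_i,p_j).$$

For $J$ members, integration would give $2\le3/2$. So the family has fewer than $J$ members. Attach to $t$ the pairs $(A,m_h)$ of their histories.

Suppose $p_H^*$ overlaps $q_T$ by at least $\kappa$. By maximality it overlaps some chosen $p_i$, with pair $(B,\mu)$, by at least $J^{-2}$. Each of these two densities has all but $J^{-2}/2$ of its mass in its own ellipsoid of bounded radius. The other density gives that ellipsoid mass at least $J^{-2}/2$. Applying (12) in both directions yields $\rho(A,B)\le C$ and $|m_H-\mu|_B\le C$. Finally, by Lemma 2.2, $|\theta-m_H|_A\le C$ outside an event of probability $\kappa$. ∎

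**2.3. *Size of a parameter sufficient statistic.*** We can now prove the main results for fixed stopping.

THEOREM 2.1. *Assume* (2), *let $\mathcal E$ be compact, subanalytic and spanning, and let $0<\varepsilon<1$. For all large $n$,*

$$cn^{\lambda/2}\le W_n(\varepsilon)\le Cn^{\lambda/2}(\log n)^{r-1}.$$

*The lower bound holds even if the statistic may be randomized and may depend on the selection rule.*

PROOF. Use Lemma 2.2 with $\kappa=\varepsilon/2$, and Lemma 2.3 with $x=Cn$. Given $H$, choose $B\in\mathcal N$ with $\rho(A,B)\le C$, and then $\mu\in B^{-1/2}\mathbb Z^d$ with $|m_H-\mu|_B\le\sqrt d$. Since $B\ge I$ and $m_H\in\Theta$, there are at most $C(\det B)^{1/2}$ possible $\mu$ for each $B$.

Under $p_H^*$, the density of $B^{1/2}(\theta-\mu)$ is $C$-adapted to $(I,0)$. The square roots of all such densities form a relatively compact subset of $L^2$, by the Kolmogorov–Riesz theorem. So the densities have a finite $\varepsilon/2$-net in total variation, independent of $n$. Let $T$ record $B$, $\mu$ and a nearest member of this net. Its error is at most $\varepsilon$, and (10) bounds the number of its values.

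For the lower bound, suppose that a rule and a number $M$ satisfy, for every $R$,

$$\sup_{B,\mu}P\{D_R(B,\mu)\}\le C_R/M. \tag{13}$$

Lemma 2.4, with $\kappa=(1-\varepsilon)/8$, shows that a statistic with $W$ values and error at most $\varepsilon$ has $WJC_R/M\ge(1-\varepsilon)/2$. It suffices to establish (13) with $M=n^{\lambda/2}$.

Take $k$ with $k+g_k=\lambda$. The set $G_k$ has positive $g_k$-dimensional Hausdorff measure. For some $c>0$, so does its subset spanned by $k$-tuples with Gram determinant at least $c$. For small $\delta$ we can therefore find at least $c\delta^{-g_k}$ such tuples with $\delta$-separated spans. Take $\delta=n^{-1/2}$. The rule picks one tuple uniformly at random and performs its members in rotation. If $L$ is its span, then $A\asymp I+nP_L$.

If $I+nP_L\asymp I+nP_{L'}$, testing on vectors orthogonal to $L'$ shows that $L$ and $L'$ are within $Cn^{-1/2}$. So $\rho(A,B)\le R$ holds for a bounded number of tuples, and has probability at most $Cn^{-g_k/2}$. If it holds for any tuple, then

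$$\pi\{|\theta-\mu|_B\le R\}\le C(\det B)^{-1/2}\le Cn^{-k/2}.$$

The tuple is independent of $\theta$, and (13) follows. ∎

For a design fixed in advance, only one matrix $B$ is needed, and the construction uses $O(n^{d/2})$ values.

In the normal case the lower bound does not require a randomized rule. If there are $D$ tuples, perform any fixed experiment first and then use the tuple with index $\lfloor DX_1\rfloor\bmod D$. Given $\theta$, each index has probability at most $C/D$, which is all that the proof uses.

THEOREM 2.2. *Assume* (2), *let $\mathcal E$ be analytic and spanning, and let $0<\varepsilon<1$. With $\lambda$ as in* (1),

$$W_n(\varepsilon)\asymp\begin{cases}n^{\lambda/2}\log n&\text{if $d$ is even and }2s\ge d,\\ n^{\lambda/2}&\text{otherwise.}\end{cases}$$

PROOF. By Lemma 2.1 and Theorem 2.1, it remains to prove (13) with $M=n^{\lambda/2}\log n$ when $d=2k$ and $s\ge k$. Here $\lambda=k(k+1)$.

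Let $L$ be the span of $\psi(z_1),\dots,\psi(z_k)$, and $L'$ the span of $L$ and $\psi(z_{k+1})$. At a generic point, Lemma 2.1 shows that the first $k$ variables move $L$ in every direction. By (7) for $k+1$ points, the last variable moves $L'$ in every direction among the spaces containing $L$. So the map to pairs $L\subset L'$ is a submersion. Draw $(z_1,\dots,z_{k+1})$ uniformly from a small box about such a point. Then $(L,L')$ has a bounded density relative to the rotation invariant law.

Independently, draw an integer $b$ uniformly from $[0,\frac14\log n]$. Perform $\psi(z_{k+1})$ exactly $4^b$ times, and use the other $k$ experiments in rotation for the remaining time. Then

$$A\asymp I+4^bP_{L'}+nP_L .$$

The condition $\rho(A,B)\le R$ determines $b$ up to boundedly many values, through the $(k+1)$st eigenvalue. This contributes a factor $C/\log n$. Fix one such $b$ and one pair $(L_0,L_0')$ that satisfies the condition. Any other such pair satisfies, for unit vectors $y$,

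$$|P_Ly|\le Cn^{-1/2},\quad |P_{L'}y|\le C2^{-b}\quad(y\perp L_0'),$$
$$|P_Ly|\le C2^bn^{-1/2}\quad(y\in L_0'\cap L_0^\perp).$$

For large $n$, then, $L$ is the graph of a linear map from $L_0$ to $L_0^\perp$. In suitable orthonormal bases, one row of its $k\times k$ matrix is $O(2^bn^{-1/2})$ and the others are $O(n^{-1/2})$. This has invariant probability at most $C2^{bk}n^{-k^2/2}$. Given $L$, the line $L'\cap L^\perp$ must lie in a set of diameter $C2^{-b}$ in a projective space of dimension $k-1$. This has invariant probability at most $C2^{-b(k-1)}$.

Finally, $\pi\{|\theta-\mu|_B\le R\}\le C2^{-b}n^{-k/2}$. The powers of $2^b$ cancel, and the product of the four bounds is $Cn^{-\lambda/2}/\log n$. ∎

The first corollary shows that a smaller statistic can fail completely in a decision problem.

COROLLARY 1. *Under the assumptions of Theorem 2.1, there are selection rules and zero-one losses, one for each $n$, with the following properties. Some terminal rule based on $H$ has average risk at most $\varepsilon$. Every sequence of terminal rules based on statistics with $o(n^{\lambda/2})$ values has average risk tending to one.*

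PROOF. Use the rule in the proof of Theorem 2.1. An action is an ellipsoid $\{|\theta-\mu|_B\le R_0\}$, where $B$ is a possible value of $A$. The loss is one if the ellipsoid misses $\theta$. For large $R_0$, the choice $(A,m_H)$ has average risk at most $\varepsilon$.

For average risk it is enough to consider nonrandomized terminal rules. Let $\alpha_T$ be the ellipsoid chosen from a statistic with $W$ values. By Lemma 2.2,

$$P\{\theta\in\alpha_T\}\le2\kappa+P\{p_H^*(\alpha_T)\ge\kappa\}.$$

On the last event, (12) gives $B\le CA$ and $|m_H-\mu|_B\le C$. Since $\det A\asymp\det B$, we also have $\rho(A,B)\le C$. By Lemma 2.2 and (13), $P\{\theta\in\alpha_T\}\le3\kappa+CWn^{-\lambda/2}$. Since $\kappa$ is arbitrary, the result follows. ∎

Forced exploration reduces the cost.

COROLLARY 2. *In Theorem 2.1, consider only rules for which $V\ge n^\beta I$ always holds, where $0<\beta<1$. Then the least number of bits is*

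$$\tfrac12[\beta d+(1-\beta)\lambda]\log n+O(\log\log n).$$

PROOF. Only types with $b_d\ge\frac\beta2\log n-1$ occur. There are $O((\log n)^d)$ types, and the exponent in (11) is at most $db_d+\lambda(\ell_1-b_d)$. Since $\lambda\ge d$, the upper bound follows.

For the lower bound, first perform each member of a fixed basis in $\mathcal E$ a total of $\lceil Cn^\beta\rceil$ times. Then use the rule of Theorem 2.1 with $\delta=n^{(\beta-1)/2}$. Now $A\asymp n^\beta I+nP_L$, and the same argument gives (13) with $M=\delta^{-g_k}n^{k/2+\beta(d-k)/2}$. ∎

In the normal case, averaging over $\theta$ does not affect the leading term.

COROLLARY 3. *In the normal case there is a statistic of $\frac\lambda2\log n+O(\log\log n)$ bits such that, under every rule, some kernel $K$ satisfies*

$$\sup_{\theta\in\Theta}\|P_\theta^{T,H}-P_\theta^T\otimes K\|\le C/\log n .$$

PROOF. Let $\bar P$ be the law of $H$ under the standard normal prior density $\gamma$. The posterior $\bar p_H$ is then $N(\bar m,A^{-1})$, and $dP_\theta/d\bar P=\bar p_H(\theta)/\gamma(\theta)$. The reciprocal of this ratio has $P_\theta$-expectation at most one. Hence $|\theta-\bar m|_A^2\le C\log n$ with $P_\theta$-probability at least $1-1/n$.

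If $|\bar m|\le\log n$, let $T$ record a pair $(B,\mu)$ for which $\rho(A,B)$ and $|\bar m-\mu|_B$ are at most $(\log n)^{-2}$. Otherwise give $T$ one extra value. By Lemma 2.3, $n^{\lambda/2}(\log n)^C$ values suffice. If a value satisfies $|\theta-\mu|_B^2\le C\log n$, then $dP_\theta/d\bar P$ is constant on its cell up to a factor $1+O(1/\log n)$. Take $K=\bar P(\,\cdot\mid T)$. ∎

EXAMPLE. *Bandits.* If $\mathcal E$ is finite, all $g_k$ vanish and the cost is $\frac d2\log n+O(1)$ bits. This includes the Bernoulli bandit with $d$ arms, parametrized by log odds in $\Theta$.

EXAMPLE. *Polynomial regression.* Let $\psi(z)=(1,z,\dots,z^{d-1})$, so that $s=1$. For $d=2$, as in a logistic dose-response model, the cost is $\log n+\log\log n+O(1)$. For $d\ge3$ it is $(d-1)\log n+O(1)$. For first order regression on $d-1$ freely chosen factors, $s=d-1$ and the coefficient of $\log n$ is $\frac12\lfloor(d+1)^2/4\rfloor$.

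EXAMPLE. *Continuous control process.* Gray's process is

$$X_j=\theta_1X_{j-1}+\theta_2E_j+\theta_3+Z_j,\qquad X_0=0 .$$

Allow all real controls with $|E_j|\le1+b_0|X_{j-1}|$, where $b_0>0$ and $|\theta_1|+b_0|\theta_2|<1$ on $\Theta$. We show that the cost is $2\log n+O(1)$ bits.

Form $V$ from the regressors $(X_{j-1},E_j,1)$. Lemmas 2.2 and 2.4 use only (3), which still holds. Stability gives $\mathbb E\operatorname{tr}V\le Cn$. After discarding an event of small probability, we may apply Lemma 2.3 to the unit sphere of $\mathbb R^3$, for which $\lambda=4$ and $r=1$. This gives the upper bound.

For the lower bound, use the feedback $E_j=a+bX_{j-1}$, with $(a,b)$ uniform on $[0,1]\times[0,b_0]$. The regressors lie in the plane $L$ orthogonal to $(b,-1,a)$. By the law of large numbers for a stable autoregression, $A\asymp I+nP_L$ outside an event of vanishing probability. Apart from that event, $D_R(B,\mu)$ has probability at most $Cn^{-1}\cdot n^{-1}$, and Lemma 2.4 finishes the proof.

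## 3. Selection with optional stopping.

**3.1. *Problem.*** We now restrict attention to the normal case. A policy consists of a selection rule, a stopping rule with stopping time $N\le n$, and a terminal rule that produces an action $\alpha$. The error of $T_N$ is defined by (4), with $H$ the stopped history.

Call $\{T_j\}$ *recursive* if $T_0$ is constant and $T_j$ is a function of $j$, $T_{j-1}$, $E_j$ and $X_j$. Such a sequence is POLS, by the corollary to Theorem 3.2 of [9]. A *randomized recursive* sequence may also use a fresh uniform variable at each step. The sequences may depend on $n$.

**3.2. *Approximate essential completeness of rules based on $\{T_j\}$.*** We first construct a randomized sequence. Until the end of the proof of Theorem 3.1, the prior is $N(0,I)$, and the history seen by a policy includes the past uniform variables.

Put $\Lambda=\log n$, $A_j=I+\sum_{i\le j}E_iE_i^{\mathsf T}$ and $w_j=E_j^{\mathsf T}A_{j-1}^{-1}E_j$. The numbers $w_j$ are bounded, and $\prod_j(1+w_j)=\det A_n$. Hence

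$$\sum_{j\le n}w_j\le C\Lambda. \tag{14}$$

The posterior at time $j$ is $N(m_j,A_j^{-1})$, where

$$m_j=m_{j-1}+A_j^{-1}E_j\nu_j,\qquad \nu_j=X_j-\langle m_{j-1},E_j\rangle .$$

Given the past and $E_j$, the innovation $\nu_j$ is $N(0,1+w_j)$.

Let $\mathcal M$ be a maximal $\Lambda^{-10}$-separated set of positive definite matrices, in the metric $\rho$, that contains $I$. Put $\delta=(n\Lambda^3)^{-1/2}$. Start from $(B_0,\mu_0)=(I,0)$ and update as follows.

(a) Put $\hat w_j=E_j^{\mathsf T}B_{j-1}^{-1}E_j$ and $p_j=\min(1,\Lambda^6\hat w_j)$. With probability $p_j$, let $B_j$ be a point of $\mathcal M$ within $\Lambda^{-10}$ of $B_{j-1}+E_jE_j^{\mathsf T}/p_j$. Otherwise let $B_j=B_{j-1}$.

(b) Obtain $\mu_j$ by rounding

$$\mu_{j-1}+(B_{j-1}+E_jE_j^{\mathsf T})^{-1}E_j\,(X_j-\langle\mu_{j-1},E_j\rangle)$$

to the lattice $\delta B_j^{-1/2}\mathbb Z^d$. Each lattice coordinate is rounded up or down at random, without bias.

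LEMMA 3.1. *Under every selection rule, with probability at least $1-C/\Lambda$, all $j\le n$ satisfy*

$$\rho(A_j,B_j)\le\Lambda^{-2},\qquad|\mu_j-m_j|_{A_j}\le\Lambda^{-1},\qquad|m_j|\le\Lambda-1. \tag{15}$$

PROOF. We use a standard maximal inequality. Suppose a nonnegative process starts at zero, and its conditional expected increments are bounded by nonnegative predictable quantities whose sum never exceeds $y$. Then it reaches $x$ with probability at most $y/x$. Conditional expectations below are given the past and $E_j$.

Stop all processes at the first failure of the first inequality in (15). Up to and including that step, $\hat w_j\asymp w_j$ and $B_j\asymp A_j$. The latter holds because $\hat w_j/p_j$ is bounded whenever an update can occur.

For symmetric $\Delta$, put $\|\Delta\|_j^2=\operatorname{tr}(A_j^{-1}\Delta A_j^{-1}\Delta)$. This is nonincreasing in $j$. Write $B_j-A_j=\Delta_j'+\Delta_j''$, where $\Delta_j'$ sums the errors caused by the random choice in (a), and $\Delta_j''$ sums those caused by rounding to $\mathcal M$.

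The increments of $\Delta_j'$ have conditional mean zero. Their conditional mean square in $\|\cdot\|_j$ is at most $w_j^2(1/p_j-1)\le C\Lambda^{-6}w_j$, and is zero if $E_j=0$. By (14) and the maximal inequality, $\max_j\|\Delta_j'\|_j\le\Lambda^{-2}/4$ except with probability $C/\Lambda$.

The expected number of roundings to $\mathcal M$ is at most $C\Lambda^7$, and each contributes at most $C\Lambda^{-10}$ to the norm. So $\max_j\|\Delta_j''\|_j\le\Lambda^{-2}/4$ except with probability $C/\Lambda$. When both bounds hold, the first inequality in (15) cannot fail.

Next put $y_j=\mu_j-m_j$ and

$$v_j=(B_{j-1}+E_jE_j^{\mathsf T})^{-1}E_j-A_j^{-1}E_j .$$

Up to the stopping step, $|v_j|_{A_j}\le C\Lambda^{-2}\sqrt{w_j}$. If $\zeta_j$ is the rounding error in (b), then

$$y_j=A_j^{-1}A_{j-1}y_{j-1}-v_j\langle E_j,y_{j-1}\rangle+v_j\nu_j+\zeta_j .$$

We have $|A_j^{-1}A_{j-1}y|_{A_j}\le|y|_{A_{j-1}}$ and $|\langle E_j,y\rangle|\le\sqrt{w_j}\,|y|_{A_{j-1}}$. Also $|\zeta_j|_{A_j}\le C\delta$, and $\zeta_j$ has mean zero given everything that precedes the rounding. Thus the conditional expectation of $|y_j|_{A_j}^2$ is at most

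$$(1+C\Lambda^{-2}w_j)^2|y_{j-1}|_{A_{j-1}}^2+C\Lambda^{-4}w_j+C\delta^2 .$$

By (14), the product of the leading factors is bounded, and the additive terms sum to at most $C\Lambda^{-3}$. Divide by the running product and apply the maximal inequality at level $c\Lambda^{-2}$. This gives the second inequality in (15). The third follows from Doob's inequality, since $m_j$ is a martingale with $\mathbb E|m_j|^2\le d$. ∎

THEOREM 3.1. *In the normal case, let $\mathcal E$ be compact, subanalytic and spanning. For all large $n$ there is a nonrandomized recursive sequence $\{T_j\}$, with at most $n^{(\lambda+d)/2}(\log n)^C$ values, such that the following hold for every policy with $N\le n$.*

(i) $\operatorname{err}(T_N)\le C(\log n)^{-1/2}$.

(ii) *There is a policy whose selection, stopping and terminal rules are based on $\{T_j\}$, and whose law $P^0_\theta$ satisfies*

$$\int\big\|P_\theta^{\,N,T_N,\alpha}-(P_\theta^0)^{N,T_N,\alpha}\big\|\,\pi(\theta)\,d\theta\le C(\log n)^{-1/2}.$$

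*In particular, the same bound holds for the average absolute difference of the two risks, for every total loss that is a function of $(\theta,N,T_N,\alpha)$ with values in $[0,1]$.*

PROOF. Let $T_j=(B_j,\mu_j)$ as long as $B_j$ is within distance one of $\mathcal A(Cn)$ and $|\mu_j|\le\Lambda$. At the first violation, send $T_j$ to an absorbing value. No violation occurs while (15) holds. A bounded $\rho$-ball contains at most $\Lambda^C$ points of $\mathcal M$. For each admissible $B$ there are at most $C(\Lambda/\delta)^d(\det B)^{1/2}$ admissible $\mu$. Lemma 2.3 now gives the stated number of values.

Fix a policy, and define a second law $Q$ with the same policy and the same updates. Under $Q$, draw $X_j$ from

$$N(\langle\mu_{j-1},E_j\rangle,\,1+\hat w_j).$$

After the terminal action, draw $\theta$ from $q_{T_N}=N(\mu_N,B_N^{-1})$. At the absorbing value use standard normal laws. The true joint law $P$ has the same description, with $m_j,A_j,w_j$ in place of $\mu_j,B_j,\hat w_j$.

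While (15) holds, the Kullback–Leibler divergence between the two conditional laws of $X_j$ is at most $C\Lambda^{-2}w_j$. By (14), the divergence between the two processes stopped at $N$, or at the first failure of (15), is at most $C/\Lambda$. If (15) holds through time $N$, the two conditional laws of $\theta$ are within $C/\Lambda$. Pinsker's inequality and Lemma 3.1 give

$$\|P-Q\|\le C\Lambda^{-1/2}\quad\text{for every policy.} \tag{16}$$

Under $Q$, the history and $\theta$ are conditionally independent given $T_N$. This proves (i) for the normal prior.

Under $Q$, the sequence $T_j$ is a controlled Markov chain whose transitions do not depend on the policy. We can therefore use the averaging construction of Gray [9] and of Derman and Strauch [7]. At time $j$ and value $t$, the new policy stops with probability

$$Q\{N=j\mid T_j=t,\ N\ge j\}.$$

If it continues, it draws $E_{j+1}$ from its $Q$-law given $T_j=t$ and $N>j$. If it stops, it draws $\alpha$ from its $Q$-law given $T_j=t$ and $N=j$. Induction on $j$ shows that $Q\{T_j=t,N\ge j\}$ is the same for both policies. Hence so is the $Q$-law of $(\theta,N,T_N,\alpha)$. Applying (16) to both policies proves (ii) for the normal prior.

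To remove the randomization, write $X_j=(i+y)/n^2$, with $i$ an integer and $0\le y<1$. Split the binary digits of $y$ alternately into numbers $y'$ and $u$. Run the update with observation $X_j'=(i+y')/n^2$ and uniform variable $u$. A normal density of variance one is within $C/n^2$ of its average over cells of length $n^{-2}$. Hence, for every $\theta$ and every past, the law of $(X_j',u)$ is within $C/n^2$ of that of an observation together with an independent uniform variable. The pair determines $X_j$ almost surely, so every original policy is among those already treated. All joint laws change by at most $C/n$.

Finally, $\pi$ is bounded by a constant times the normal prior density. So the bounds on (5) and in (ii) carry over to $\pi$, and with them the bound on (4). ∎

**3.3. *Size of a recursive sufficient statistic.*** We show that the additional $\frac d2\log n$ bits are necessary. We write $\operatorname{Ent}$ for entropy and $\operatorname{Inf}$ for mutual information, both in bits.

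LEMMA 3.2. *Given a random element $\omega$, let $(\xi_t,\chi_t)$, $1\le t\le\tau$, be conditionally independent, with $\xi_t$ conditionally $N(0,I_d)$. Let $M_0$ be constant, and let $M_t$ be a finite-valued function of $(\omega,M_{t-1},\xi_t,\chi_t)$. Put $S_t=\xi_1+\dots+\xi_t$. Suppose that $\tau\ge2$, that $K\ge8$ is an integer, and that*

$$\mathbb E\,|S_\tau-\mathbb E(S_\tau\mid\omega,M_\tau)|^2\le\tau/(2K). \tag{17}$$

*Then the average of $\operatorname{Ent}(M_t\mid\omega)$ over $\tau/2<t\le\tau$ is at least $\frac d2\lfloor\log_K(\tau/2)\rfloor\log(K/8)$.*

PROOF. Put $\hat S_t=\mathbb E(S_t\mid\omega,M_t)$, $D_t=S_t-\hat S_t$ and $v_t=\mathbb E|D_t|^2$. For $a<t$, the difference $D_t-D_a$ is a function of $\omega$, $M_a$ and the inputs after time $a$. Given these, $D_a$ has mean zero. Therefore

$$\mathbb E|D_t-D_a|^2=v_t-v_a,$$

and $v_t$ is nondecreasing.

Let $a<b<t$. As an estimate of $S_b-S_a$, the vector $\hat S_t-\hat S_a$ has mean square error at most $2(v_t-v_a)+2d(t-b)$. The Markov property, data processing and the maximum entropy property of the normal law give

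$$\begin{aligned}\operatorname{Ent}(M_t\mid\omega,M_a)-\operatorname{Ent}(M_t\mid\omega,M_b)&=\operatorname{Inf}(M_t;M_b\mid\omega,M_a)\\&\ge\operatorname{Inf}(M_t;S_b-S_a\mid\omega,M_a)\\&\ge\frac d2\log\frac{d(b-a)}{2(v_t-v_a)+2d(t-b)}.\end{aligned} \tag{18}$$

Take $a=t-K^{i+1}$ and $b=t-K^i$, where $i\ge0$ and $K^{i+1}\le\tau/2$. By monotonicity and (17), the average of $v_t-v_a$ over $t$ is at most $2K^{i+1}v_\tau/\tau\le K^i$. The denominator in (18) thus has average at most $4dK^i$, and the numerator is at least $dK^{i+1}/2$. By Jensen's inequality the average of (18) is at least $\frac d2\log(K/8)$.

Now sum over $i$. The left sides telescope to at most $\operatorname{Ent}(M_t\mid\omega)$. ∎

THEOREM 3.2. *In the normal case, let $\mathcal E$ be analytic and spanning. For each $n$, let $\{T_j\}$ be a recursive sequence, possibly randomized, with at most $W$ values at each time. Suppose that $\operatorname{err}(T_j)\to0$ as $n\to\infty$, uniformly over $j\le n$ and over selection rules. Then*

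$$\log W\ge\Big(\frac{\lambda+d}2-o(1)\Big)\log n .$$

PROOF. Choose $k$ with $k+g_k=\lambda$. By Lemma 2.1, $k\ge d-s$. Hence there is a small closed box of interior points $z=(z_1,\dots,z_k)$ on which the $\psi(z_i)$ are independent, the map $z\mapsto L$ is a submersion, and $U(z_1)+L=\mathbb R^d$. Draw $z$ uniformly from this box.

The rule repeats a cycle of fixed length. The cycle consists of $\psi(z_1),\dots,\psi(z_k)$, followed by the experiments obtained by increasing one coordinate of $z_1$ by $n^{-1/2}$. Let $\Omega$ be the sum of $ee^{\mathsf T}$ over a cycle. Subtracting $\psi(z_1)$ from each perturbed experiment changes $\Omega$ only by constant factors. The differences are $n^{-1/2}(\partial_l\psi(z_1)+o(1))$, uniformly on the box. Since $U(z_1)+L=\mathbb R^d$, it follows that

$$\Omega\asymp P_L+n^{-1}I .$$

Let $\tau\asymp n$ be the number of complete cycles, and let $M_t$ be the statistic after $t$ cycles. Put $\omega=(z,\theta)$. For every $t$,

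$$\log W\ge\operatorname{Inf}(M_t;\omega)+\operatorname{Ent}(M_t\mid\omega). \tag{19}$$

We bound the first term. For $\tau/2<t\le\tau$, the matrix $A=I+t\Omega$ is a function of $z$, and $A\asymp I+nP_L$. The space $L$ has a bounded density on the Grassmannian, whose dimension is $g_k$. As in Theorem 2.1, every event $D_R(B,\mu)$ has probability at most $Cn^{-\lambda/2}$, and it depends only on $\omega$.

Lemma 2.4 now supplies an event of probability at least $1-4\kappa-o(1)$ under the joint law of $(M_t,\omega)$. Under the product of the marginal laws its probability is at most $Cn^{-\lambda/2}$. Data processing gives

$$\operatorname{Inf}(M_t;\omega)\ge(1-4\kappa-o(1))\log(n^{\lambda/2}/C)-1 .$$

Since $\kappa$ is arbitrary, the first term in (19) is at least $(\lambda/2-o(1))\log n$, uniformly in these $t$.

For the second term, put $\xi_t=\Omega^{-1/2}\sum E_jZ_j$, the sum being over cycle $t$. Let $\chi_t$ contain all the noise and uniform variables of that cycle. We verify (17).

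Put $y=S_\tau/\sqrt\tau$. In the coordinate $h=(\tau\Omega)^{1/2}(\theta'-\theta)$, the posterior after $\tau$ cycles has density

$$p^{\,y}(h)\propto\exp(\langle h,y\rangle-|h|^2/2)$$

on the image of $\Theta$. Fix $R$ and $\eta>0$, and suppose that $\theta$ is at distance at least $\eta$ from the boundary of $\Theta$. Since $\tau\Omega\ge cI$, the image contains a fixed ball about zero. For $|y|,|y'|\le R$, both $p^{\,y}$ and $p^{\,y'}$ are bounded above and below on this ball, and their log ratio is $\langle h,y-y'\rangle$ plus a constant. Therefore

$$\|p^{\,y}-p^{\,y'}\|\ge c\,|y-y'|. \tag{20}$$

Choose $q$ so that $\mathbb E\|p_H-q_{M_\tau}\|\to0$. Given $(\omega,M_\tau)$, express $q_{M_\tau}$ in the coordinate $h$, and let $\hat y$ minimize its distance from $p^{\,y'}$ over $|y'|\le R$. If $\theta$ is within $\eta$ of the boundary, put $\hat y=0$ instead. By (20), $\hat y-y\to0$ in probability on the event that $|y|\le R$ and $\theta$ is not within $\eta$ of the boundary. Since $y$ is standard normal given $\omega$,

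$$\limsup_n\mathbb E|\hat y-y|^2\le4\,\mathbb E(|y|^2;\,|y|>R)+C\eta .$$

Let $R\to\infty$ and $\eta\to0$. Conditional expectation minimizes mean square error, so (17) holds for each fixed $K$ when $n$ is large.

Apply Lemma 3.2 and then let $K\to\infty$. The second term in (19) has average at least $(d/2-o(1))\log n$ over $\tau/2<t\le\tau$. Averaging (19) completes the proof. ∎

EXAMPLE. *Polynomial regression.* With normal errors and $d\ge3$ coefficients, the three situations compare as follows.

| Requirement on the statistic | Bits |
|---|---|
| Sufficient for one design fixed in advance | at most $\frac d2\log n+O(1)$ |
| Sufficient under every selection rule | $(d-1)\log n+O(1)$ |
| Recursive, and sufficient under every selection and stopping rule | $(\frac{3d}2-1+o(1))\log n$ |

The error is fixed in the first two rows and tends to zero in the third.
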